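# Manifolds from Samples with Constants Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a $k$-dimensional manifold in $\mathbb R^d$ can be reconstructed up to ambient isotopy from an $(\varepsilon,\varepsilon/2)$-sample as soon as $\varepsilon$ is below an absolute constant. Earlier algorithms for arbitrary co-dimension need $\varepsilon$ to tend to zero as the dimension grows. Ours returns a simplicial complex with error $O(\varepsilon^2)$ times the local feature size, in time polynomial in $d$ and the sample size for fixed $k$. It rests on a theorem that assumes no manifold: every point set that is locally $\varepsilon$-close to $k$-flats is $O(\varepsilon)$-close to a manifold, unique up to isotopy, and no constant depends on $k$ or $d$. It follows that Reifenberg's theorem holds with a flatness threshold and a Hölder exponent independent of both dimensions. The main tool is a way to glue local quadratic functions without a partition of unity.

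## 1. Introduction

In manifold reconstruction one is given $n$ points $P$ on an unknown closed $k$-dimensional manifold $M\subset\mathbb R^d$. The task is to compute a manifold that is homeomorphic and close to $M$. Following Amenta and Bern [1], the spacing $\varepsilon$ of the sample is measured relative to the local feature size. Since $n$ grows like $\varepsilon^{-k}$, it matters how small $\varepsilon$ has to be.

Giesen and Wagner [12] showed that the components and the dimension of $M$ can be read from the *adaptive neighborhood graph* of $P$ when $\varepsilon$ is below an *absolute* constant. They suggested that the graph should also serve for reconstruction. The homotopy type can likewise be found at an absolute density [19], and hypersurfaces can be recovered from the boundary of a union of balls [6].

In arbitrary co-dimension, the reconstruction theorems we know all lose this independence of the dimension. The Delaunay-based algorithms [8], [5], [4] must remove slivers, which forces $\varepsilon$ to be tiny. For example, the explicit condition in [3] asks for charts of distortion $2^{-\Omega(k^3)}$. Shewchuk's recent bounds for restricted Voronoi cells hold in all dimensions, but his homeomorphism theorem cannot extend beyond surfaces [21]. Other methods average local flats with a partition of unity [7], [11], and its derivatives bring in factors that grow with $k$.

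The same loss occurs in Reifenberg's theorem [20], [9], which says that a closed set that is $\varepsilon$-close to a $k$-flat at every point and every small scale is a topological manifold. The classical threshold for $\varepsilon$ depends on $d$. The versions in Hilbert space [10], [11] depend only on $k$.

We remove the dependence on $k$ as well. The constants $\varepsilon_0$ and $C$ below are absolute, and $\varepsilon\le\varepsilon_0$.

(1) A finite set that is $\varepsilon$-close to $k$-flats at a scale $r$, which may vary slowly, lies within $C\varepsilon r$ of a smooth closed manifold. The tangent spaces of this manifold are within $C\varepsilon$ of the flats (Theorem 1), and it is unique up to ambient isotopy (Corollary 2). Fefferman et al. [11] proved existence with constants depending on $k$. They also bound the curvature, and we show that no such bound can be independent of the dimension.

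(2) A closed set that is $\varepsilon$-close to $k$-flats at all its points and all small scales is a manifold. It is the image of a Lipschitz submanifold under a homeomorphism of $\mathbb R^d$ that is bi-Hölder with exponent $1-C\varepsilon$ (Theorem 2).

(3) From an $(\varepsilon,\varepsilon/2)$-sample one can compute a simplicial complex ambient isotopic to $M$ in time $2^{k^{O(1)}}(nd)^{O(1)}$ (Theorem 3). The same holds for noisy samples whose Hausdorff distance from $M$ is a small absolute multiple of the reach. Unlike those of [8], [4], our complex has new vertices.

The central step is the Gluing Lemma of Section 3. Envelopes are known to give dimension-free bounds on second derivatives when the Hessian is compared with one fixed quadratic form [17], [2]. Here the form has to turn with the point set. Our proof compares an envelope with its own translates, an idea familiar from the theory of Bellman equations [16].

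## 2. Sampling and Flat Sets

The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only such constants. We always assume $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute $\varepsilon_0$. Balls $B(x,s)$ are open, and linear and multilinear maps carry the operator norm. For a flat $L_p$ we write $\pi_p$ for the orthogonal projection onto it, $\Pi_p$ for the linear part of $\pi_p$, and $N_p=I-\Pi_p$.

We often use Kirszbraun's theorem [15]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. By projecting onto a ball we can also keep a bound on the norm of its values. If $v$ has Lipschitz constant less than $1$, then $\mathrm{id}+\tau v$ is a homeomorphism for every $\tau\in[0,1]$.

**Flatness.** Fix $R=10^4$. Let $r:\mathbb R^d\to\mathbb R$ be $\varepsilon$-Lipschitz and bounded between two positive constants, and put $r_p=r(p)$. Over a distance of $Rr_p$ from $p$, the function $r$ changes by less than one percent. In local estimates we therefore write $r$ for any nearby value.

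A locally finite set $P$ is *$\varepsilon$-flat at scale $r$* if every $p\in P$ lies on a $k$-flat $L_p$ such that

- (F1) every point of $P\cap B(p,Rr_p)$ is within $\varepsilon r_p$ of $L_p$;
- (F2) every point of $L_p\cap B(p,Rr_p)$ is within $r_p$ of $P$.

A closed set $E$ is *$\varepsilon$-flat below $r$* if for all $x\in E$ and $0<s\le r(x)$ there is a $k$-flat $L\ni x$ such that $E\cap B(x,s)$ lies within $\varepsilon s$ of $L$, and $L\cap B(x,s)$ lies within $\varepsilon s$ of $E$. This is Reifenberg's condition.

**Lemma 1.** *Let $L,L'$ be $k$-flats with projections $\pi,\pi'$, and let $p\in L$. Suppose a set $U$ lies within $\varepsilon s$ of both flats, and every point of $L$ at distance at most $10s$ from $p$ is within $3s$ of $U$. Then $|\pi x-\pi'x|\le C\varepsilon(s+|x-p|)$ for all $x$.*

*Proof.* The affine map $\mathrm{id}-\pi'$ has norm at most $2\varepsilon s$ on $\pi(U)$. Let $a$ be the norm of its linear part on $L$, attained at a unit vector $v$. Using points of $\pi(U)$ near $p\pm10sv$ we get $20sa\le6sa+4\varepsilon s$. So $a\le\varepsilon$, and then $|p-\pi'p|\le5\varepsilon s$. Since the flats have equal dimension, the linear parts of $\pi$ and $\pi'$ differ by $a$ in norm. □

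For an $\varepsilon$-flat set and $|p-q|\le Rr_p/2$, take $L=L_q$ and $U=P\cap B(q,20r_q)$. This gives

$$\|\Pi_p-\Pi_q\|\le C\varepsilon,\qquad |\pi_px-\pi_qx|\le C\varepsilon(r_p+|x-p|).\tag{1}$$

**Samples.** Let $M$ be a closed $C^2$ submanifold of dimension $k\ge1$. Its local feature size $f(x)$ is the distance from $x\in M$ to the medial axis, and $f$ is 1-Lipschitz. A finite set $P\subset M$ is an *$(\varepsilon,\delta)$-sample* if every $x\in M$ is within $\varepsilon f(x)$ of $P$ and distinct $p,q\in P$ satisfy $|p-q|\ge\delta f(p)$. Let $\ell_p$ be the distance from $p$ to its nearest neighbor.

We use three facts from [12, Lemmas 2, 6 and 7]. First, $\ell_p\le2\varepsilon f(p)/(1-\varepsilon)$. Second, a point of $M$ at distance $s\le f(x)/4$ from $x\in M$ is within $s^2/(2f(x))$ of $T_xM$. Third, a point of $T_xM$ at such a distance from $x$ is within $2s^2/f(x)$ of $M$.

**Lemma 2.** *Suppose that either*

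(a) *$P$ is an $(\varepsilon,\varepsilon/2)$-sample of $M$ and $r(x)=\min_p(4\ell_p+2\varepsilon|x-p|)$, truncated at $4\max_p\ell_p$, or*

(b) *$f\ge\rho$ on $M$, the finite set $P$ has Hausdorff distance at most $\varepsilon^2\rho$ from $M$, and $r=\varepsilon\rho$.*

*Then $P$ is $C\varepsilon$-flat at scale $r$, and $M$ is $C\varepsilon$-flat below $r$. In $B(p,Rr_p)$, each of $M$ and $L_p$ lies within $C\varepsilon r_p$ of the other.*

*Proof.* In case (a) we have $\varepsilon f(p)/2\le\ell_p\le3\varepsilon f(p)$. Hence $r_p\ge2\varepsilon f(p)$ on $P$ and $r\le13\varepsilon f$ on $M$. Take $L_p=T_pM$. In case (b) take the flat through $p$ parallel to the tangent space at the nearest point of $M$. In both cases $s^2/f\le C\varepsilon s$ for $s\le2Rr$, so the claims follow from the quoted facts and the density of $P$. □

In case (a), the points that occur in (F1) belong to the adaptive neighborhood of $p$ with parameter $4R$.

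## 3. Gluing without a Partition of Unity

Our aim in this section is a single map that is close to every projection $\pi_p$, near $p$, in the Lipschitz sense. Since $x-\pi_px$ is the gradient of $\frac12\operatorname{dist}(x,L_p)^2$, it suffices to glue scalar functions with control of their second derivatives.

**Lemma 3 (Gluing Lemma).** *Let $P$ be locally finite and let $r>0$ be $10^{-4}$-Lipschitz. Let $Q_p$, $p\in P$, be polynomials of degree at most two such that*

$$|Q_p(x)-Q_q(x)|\le\varepsilon\,(r_p^2+|x-p|^2)\quad\text{for all }x,\text{ whenever }|p-q|\le30r_p.$$

*Then there is a function $u$ such that, on every ball $B(p,r_p)$, the gradient of $u-Q_p$ exists, is $C\varepsilon$-Lipschitz, and has norm at most $C\varepsilon r_p$.*

*Proof.* Dividing the polynomials by $\varepsilon$, we may take $\varepsilon=1$. The Hessians of neighboring polynomials then differ by at most $2$. We proceed in four steps.

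*1. The envelope.* Put $B_p=B(p,5r_p)$ and

$$\varphi_p=Q_p+r_p^2+|x-p|^2,\qquad \psi_p=Q_p-100\,\frac{(r_p^2+|x-p|^2)^2}{r_p^2}.$$

With $m=|x-p|^2/r_p^2$, differentiation gives

$$400(1+m)I\le D^2(Q_p-\psi_p)\le400(1+3m)I.\tag{2}$$

Call a function $w$ on $\bigcup_pB_p$ *admissible* if, on every $B_p$, we have $w\le\varphi_p$ and $w-\psi_p$ is convex. Both conditions are local.

The function

$$w_0(x)=\max\{Q_q(x)-|x-q|^2:\ |x-q|<15r_q\}$$

is admissible. Indeed, on $B_p$ each term is at most $\varphi_p$, and by (2) each term minus $\psi_p$ is convex. A term with $|x-q|\ge10r_q$ is smaller than the term of $p$, so locally $w_0$ is the maximum of a fixed family of terms.

Let $u$ be the supremum of all admissible functions. It is admissible, hence continuous, and $Q_p-|x-p|^2\le u\le\varphi_p$ on $B_p$.

*2. Normalization.* Fix $o\in P$. After translating, scaling, and subtracting $Q_o$ from all functions, we have $o=0$, $r_o=1$ and $Q_o=0$. Thus

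$$-|x|^2\le u(x)\le1+|x|^2\quad\text{on }B_o.$$

Fix $x_0\in B(0,1)$ and let $D=B(x_0,1)$. If $B_p$ meets $D$, then $|r_p-1|\le10^{-3}$, and the hypothesis applies to $o$ and $p$ in both orders. Therefore

$$\varphi_p\ge0,\qquad D^2\varphi_p\le4I,\qquad -\psi_p-100|x|^2\text{ is convex}.\tag{3}$$

Call $p$ *remote* at $x\in D\cap B_p$ if $|x-p|\ge4r_p$. In that case $\varphi_p(x)\ge-5+17r_p^2\ge5\ge\varphi_o(x)$. By (2), also $D^2(\psi_o-\psi_p)(x)\ge(400\cdot17-400\cdot13-2)I>0$. So near $x$ the two conditions for a remote $p$ follow from those for $o$, and $o$ is not remote.

*3. A competitor.* Let $|h|\le1/2$ and put

$$W(x,\tau)=\tfrac12\big(u(x+\tau h)+u(x-\tau h)\big),\qquad|\tau|\le1.$$

Suppose $p$ is not remote at a point of $D$, and let $x$ range over a small ball around that point. Then $x\pm\tau h\in B_p$. Hence $W(x,\tau)-\frac12\big(\psi_p(x+\tau h)+\psi_p(x-\tau h)\big)$ is jointly convex in $(x,\tau)$. The subtracted term equals

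$$\psi_p(x)+\tfrac12\tau^2D^2\psi_p(x)[h,h]+\tfrac1{24}\tau^4D^4\psi_p[h,h,h,h].$$

The derivatives of $\psi_p$ of orders two to four are bounded here by absolute constants. So there is an absolute $a\ge1$ such that

$$W(x,\tau)-\psi_p(x)+a|h|^2(|x|^2+\tau^2)\quad\text{is jointly convex.}\tag{4}$$

Put $A=2a+4$ and $\theta=A|h|^2/50$, and take $h$ so small that $\theta\le1/2$. On $D$ define

$$V(x)=\min_{0\le\tau\le1}\Big[W(x,\tau)+(a\tau^2-A\tau)|h|^2\Big]+A|h|^2\big(\tfrac12-|x-x_0|^2\big).$$

We claim that $(1-\theta)V$ satisfies the conditions of admissibility on $D$. By Step 2 we need only consider points where $p$ is not remote.

Minimizing a jointly convex function over one variable preserves convexity. So (4) shows that $V-\psi_p+(a+A)|h|^2|x|^2$ is locally convex. We have

$$(1-\theta)V-\psi_p=(1-\theta)(V-\psi_p)+\theta(-\psi_p),$$

and this is locally convex by (3), because $100\theta\ge(a+A)|h|^2$. Next, choosing $\tau=1$ and using $u\le\varphi_p$ gives

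$$V\le\varphi_p+(2+a-A+A/2)|h|^2=\varphi_p.$$

Since $\varphi_p\ge0$, also $(1-\theta)V\le\varphi_p$. This proves the claim.

Where $|x-x_0|^2\ge0.9$, choosing $\tau=0$ gives $V\le u-0.4A|h|^2$. As $u\ge-4$ on $D$, there we have

$$(1-\theta)V\le u+4\theta-0.2A|h|^2<u.$$

Consequently, replacing $u$ by $\max\{u,(1-\theta)V\}$ on $D$ yields an admissible function. By the maximality of $u$ we get $(1-\theta)V(x_0)\le u(x_0)$. Since $u(x_0)\le2$,

$$V(x_0)\le u(x_0)+4\theta.\tag{5}$$

*4. Second differences.* Let $g(\tau)=W(x_0,\tau)-u(x_0)+a\tau^2|h|^2$. This function is even and vanishes at $0$. It is convex by (4), so it is non-negative and non-decreasing on $[0,1]$. For the $\tau$ that attains the minimum in $V(x_0)$, inequality (5) reads

$$g(\tau)\le A|h|^2(\tau-0.42).$$

Hence $\tau\ge0.42$, and $0\le g(1/3)\le A|h|^2$. We have shown that

$$|u(x+h)+u(x-h)-2u(x)|\le C|h|^2\qquad\text{for }|x|<1,\ |h|\le c.$$

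The Hessians of the mollifications of $u$ therefore have operator norm at most $C$, so $\nabla u$ is $C$-Lipschitz on $B(0,1)$. Since $|u|\le2$ there, also $|\nabla u|\le C$. □

**Corollary 1.** *There is an absolute $C_0\ge2$ with the following property. Let $P$ be $\varepsilon$-flat at scale $r$ and put $\lambda=C_0\varepsilon$. Then there is a map $F$ such that, on every ball $B(p,40r_p)$, the map $F-\pi_p$ is $(\lambda/2)$-Lipschitz and bounded by $\lambda r_p/2$.*

*Proof.* By (1), the polynomials $Q_p=\frac12|x-\pi_px|^2$ satisfy the hypothesis of Lemma 3 with scale $40r$ and error $C\varepsilon$. Take $F=\mathrm{id}-\nabla u$. □

## 4. Interpolation

In this section $P$ is $\varepsilon$-flat at scale $r$. We construct a manifold as a limit of denser and denser point sets. Inserting new points multiplies the slopes of chords by a constant. Applying $F$ then brings the slopes back to $2\lambda$, so they do not accumulate.

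**Models.** A closed set $S$ is a *$(\kappa,t)$-model* of $P$ if each of its points is within $2r_p$ of some $p\in P$, and if for every $p$ the set $S_p=S\cap B(p,20r_p)$ satisfies

- (M1) $|z-\pi_pz|\le\kappa r_p$ and $|N_p(z-z')|\le\kappa|z-z'|$ for all $z,z'\in S_p$;
- (M2) every point of $L_p\cap B(p,2r_p)$ is within $tr_p$ of a point of $\pi_p(S_p)$.

In the next three lemmas $S$ is a $(\kappa,t)$-model with $\kappa\le1/100$ and $t\le3$.

**Lemma 4.** *Condition* (M1) *holds on $S\cap B(p,30r_p)$ with $3\kappa+C\varepsilon$ in place of $\kappa$. The set $S_p$ lies on the graph $G_p$ of a $2\kappa$-Lipschitz map $g_p:L_p\to L_p^\perp$ bounded by $\kappa r_p$. Every point of $G_p$ over $L_p\cap B(p,10r_p)$ is within $1.1\,tr_p$ of a point of $S_p$.*

*Proof.* Let $z,z'\in S\cap B(p,30r_p)$, and choose $q\in P$ within $2r_q$ of $z$. By (1) we get $|z-\pi_pz|\le(1.1\kappa+C\varepsilon)r_p$, and likewise for $z'$. This bounds the slope if $|z-z'|\ge r_p$. Otherwise both points lie in $S_q$ and we use (1) again. The map $g_p$ exists by (M1) and Kirszbraun's theorem.

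Let $y\in G_p$ lie over the stated disk. By (F2) some $q\in P$ is within $1.1r$ of $y$. By (M2) there is $z\in S_q$ with $|\Pi_q(z-y)|\le tr_q$. Then $|z-p|<16r$, so $z\in S_p\subset G_p$. The chord $z-y$ makes an angle of at most $2\kappa+C\varepsilon$ with $L_q$, which gives the last claim. □

In particular, a $(\kappa,0)$-model coincides with $G_p$ in $B(p,10r_p)$. It is therefore a $k$-dimensional Lipschitz submanifold without boundary.

Call $F:S\to\mathbb R^d$ a *flattening map* if, for every $p$, the map $F-\pi_p$ is $\lambda$-Lipschitz and bounded by $\lambda r_p$ on $S\cap B(p,30r_p)$. Such a map exists by Corollary 1.

**Lemma 5 (Flattening Lemma).** *If $F$ is a flattening map, then $F(S)$ is a $(2\lambda,2t)$-model. Moreover, $F-\mathrm{id}$ is $3(\kappa+\lambda)$-Lipschitz on $S$, and $|F(z)-z|\le1.1(\kappa+\lambda)r(z)$.*

*Proof.* Write $F-\mathrm{id}=(F-\pi_p)+(\pi_p-\mathrm{id})$ with $p$ near $z$. This gives the bound on $|F(z)-z|$, and the Lipschitz bound for pairs with $|z-z'|\le\max\{r(z),r(z')\}$. For the other pairs the Lipschitz bound follows from the first one. The set $F(S)$ is closed, and by (F2) each of its points is within $1.1r$ of $P$.

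Suppose $F(z),F(z')\in B(p,20r_p)$. Then $z,z'\in B(p,21r_p)$. The vector $F(z)-F(z')$ differs from $\Pi_p(z-z')$ by at most $\lambda|z-z'|$. Its length is at least $|z-z'|/2$ by Lemma 4. This proves (M1) with $2\lambda$.

For (M2), consider the map $\pi_pz\mapsto\pi_pF(z)-\pi_pz$ on $\pi_p(S_p)$. It is $2\lambda$-Lipschitz and bounded by $\lambda r_p$. Extend it with these bounds to a map $e$ from $L_p$ to its direction space. Given $x\in L_p\cap B(p,2r_p)$, solve $x'+e(x')=x$. Lemma 4 gives $z\in S_p$ with $|\pi_pz-x'|\le1.1tr_p$. Then $|\pi_pF(z)-x|\le2tr_p$ and $F(z)\in B(p,20r_p)$. □

**Lemma 6 (Refinement Lemma).** *If $t>0$, there is a $(C(\kappa+\varepsilon),t/10)$-model in which distinct points $w,w'$ have distance at least $\frac{t}{100}\max\{r(w),r(w')\}$.*

*Proof.* For each $z\in S$ choose $q\in P$ within $2r_q$ of $z$. Take the $k$-disk of radius $2tr(z)$ centered at $z$ and parallel to $L_q$, and in it a finite set that is $tr(z)/100$-dense. Let $S'$ be a maximal subset of the union of these sets with the required separation. Its points are within $\kappa r_q$ of the corresponding $L_q$, hence within $1.1r$ of $P$.

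Let $w,w'\in S'\cap B(p,20r_p)$ be distinct and come from $z,z'$. Then $z,z'\in B(p,27r_p)$. By the separation, each of $w-z$, $z-z'$ and $z'-w'$ has length at most $C|w-w'|$. By (1) and Lemma 4, each makes an angle $O(\kappa+\varepsilon)$ with $L_p$. This gives the slope bound in (M1), and the distance bound follows from (1).

Finally, if $|\pi_pz-x|\le tr_p$, then the point $z+\Pi_q(x-\pi_pz)$ of the disk projects to within $C\varepsilon tr$ of $x$. This gives (M2). □

**Theorem 1.** *There are absolute constants $\varepsilon_0$ and $C$ such that, for $\varepsilon\le\varepsilon_0$, every set $P$ that is $\varepsilon$-flat at scale $r$ has a $(C\varepsilon,0)$-model. If $P$ is finite, the model can be chosen to be a $C^\infty$ manifold. If in addition $r$ is constant, its second fundamental form can be bounded by $C\varepsilon\sqrt d/r$.*

*Proof.* Let $X_0$ be a maximal subset of $P$ with $|p-q|\ge\max\{r_p,r_q\}$ for distinct points. It is a $(3\varepsilon,3)$-model. Obtain $X_{j+1}$ from $X_j$ by applying Lemma 6 and then Lemma 5. By induction,

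$$X_j\text{ is a }(2\lambda,t_j)\text{-model with }t_j=3\cdot5^{-j},\text{ and is }ct_jr\text{-separated}.\tag{6}$$

The intermediate models have $\kappa\le C\varepsilon\le1/100$, with $C$ independent of $j$. A subsequence of the $X_j$ converges in the sense of Kuratowski, and its limit $S$ is a $(2\lambda,0)$-model.

Now let $P$ be finite. We smooth $S$ along a transverse field, in the spirit of [22]. A partition of unity does no harm at this point, because the local pieces already agree. Take smooth functions $w_p\ge0$, supported in $B(p,3r_p)$, that sum to $1$ near $S$. Let $N(x)$ be the spectral projection of $\sum_pw_p(x)N_p$ for the eigenvalues above $1/2$. It is within $C\varepsilon$ of every nearby $N_p$. Let $g_p^\delta$ be a mollification of $g_p$ at radius $\delta$, and put

$$\Phi(x)=N(x)\sum_pw_p(x)\big(x-\pi_px-g_p^\delta(\pi_px)\big).$$

For small $\delta$, each bracket with $w_p(x)\neq0$ is $O(\delta)$ on $S$ and $O(\sqrt\delta)$ within distance $\sqrt\delta$ of $S$. In that neighborhood, the terms of $D\Phi$ containing derivatives of $N$ or $w_p$ tend to zero with $\delta$. So $\|D\Phi-N_p\|\le C\varepsilon$ near $p$ once $\delta$ is small.

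The equation $\Phi=0$ is equivalent to $N_p\Phi=0$. By the contraction principle it has exactly one solution in each disk of radius $\sqrt\delta$ centered on $S$ and normal to $L_p$, and this solution is at distance $O(\delta)$ from the center. By the implicit function theorem the solutions form a smooth graph of slope $O(\varepsilon)$. They constitute a smooth $(C\varepsilon,0)$-model.

Finally, let $r$ be constant. Convolve the map of Corollary 1 with the uniform measure on $B(0,r/2)$ and with a smooth symmetric mollifier supported in that ball. A directional derivative of this uniform measure has total variation $O(\sqrt d/r)$. So we obtain a smooth flattening map $F$ with $\|D^2F\|\le C\varepsilon\sqrt d/r$.

For a unit-speed geodesic $\gamma$ of a smooth $(C\varepsilon,0)$-model,

$$(F\circ\gamma)''=D^2F[\gamma',\gamma']+DF\,\gamma''.$$

Here $|(F\circ\gamma)'|\ge1/2$, and $|DF\,\gamma''|\le C\varepsilon|\gamma''|$ because $\gamma''$ is normal. Thus applying $F$ turns a bound $b$ on the second fundamental form into $b/2+C\varepsilon\sqrt d/r$. By Lemma 5 we may apply $F$ as often as we like. □

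The factor $\sqrt d$ is sharp when $d$ is proportional to $k$. The example uses a symmetrization argument of the kind introduced in [18].

Let $k$ be even and $g(x)=\varepsilon(|x_1|,\dots,|x_k|)$. Since $g$ is $\varepsilon$-Lipschitz, a fine net in its graph is $C\varepsilon$-flat at scale $1$. To make the set finite, cut $g$ off far from the origin and replace $\mathbb R^k$ by a huge sphere with a large flat cap.

Near the origin, a smooth $(C\varepsilon,0)$-model is the graph of a map $h$ with $|h-g|\le A\varepsilon$ on $B(0,4A)$, for an absolute $A$. Suppose $\|D^2h\|\le b$ there. By averaging we may assume that $h$ is even in each variable and commutes with permutations of the coordinates.

Let $s=4A/\sqrt k$. Let $x$ have its first $k/2$ coordinates equal to $s$ and the others zero, and let $x'=x-se_1$. By symmetry, $h_1(x')=h_k(x')$ and $\partial_1h(x')=0$. Hence $|h_1(x)-h_k(x)|\le bs^2$, while $g_1(x)-g_k(x)=\varepsilon s$. It follows that

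$$A\varepsilon\ge|h(x)-g(x)|\ge\tfrac12\sqrt k\,(\varepsilon s-bs^2),\qquad\text{so}\qquad b\ge\frac{\varepsilon\sqrt k}{8A}.$$

## 5. Isotopy and Reifenberg's Theorem

Reifenberg's method is to compose approximate projections over all dyadic scales [20], [9]. We follow it, using flattening maps as the projections.

**Theorem 2.** *There are absolute constants $\varepsilon_0$ and $C$ such that the following holds for all $k$, $d$ and $\varepsilon\le\varepsilon_0$. Let the closed set $E\subset\mathbb R^d$ be $\varepsilon$-flat below $r$.*

(i) *There are a $k$-dimensional Lipschitz submanifold $S$, smooth if $E$ is compact, and a homeomorphism $H$ of $\mathbb R^d$, isotopic to the identity, with $H(S)=E$. If $r=1$, then $|H(x)-x|\le C\varepsilon$ and*

$$\tfrac12|x-y|^{1+C\varepsilon}\le|H(x)-H(y)|\le2|x-y|^{1-C\varepsilon}\qquad\text{for }|x-y|\le1.$$

(ii) *If $E'$ is also $\varepsilon$-flat below $r$, and every point $x$ of either set is within $\varepsilon r(x)$ of the other, then $E$ and $E'$ are ambient isotopic.*

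*Proof.* Scale so that $\sup r=1$. Put $r^j=2^{-j}r/R$, and let $P^j$ be a maximal $r^j/10$-separated subset of $E$. Using the flats given at radius $Rr^j(p)$, the set $P^j$ is $R\varepsilon$-flat at scale $r^j$. Let $\lambda=C_0R\varepsilon$.

We first check that, for $\kappa\le C\varepsilon$, a $(\kappa,0)$-model $S$ of $P^j$ is a $(C(\kappa+\varepsilon),0)$-model of $P^{j+1}$. Every point of $S$ is within $C(\kappa+\varepsilon)r^j$ of $E$, and hence close enough to $P^{j+1}$. Given $p'\in P^{j+1}$, choose $p\in P^j$ within $r^j/5$. Lemma 1, with $U=E\cap B(p',20r^j)$, shows that their flats satisfy (1). Now (M1) at $p'$ follows from the first part of Lemma 4.

For (M2), note that $G_p$ is also a Lipschitz graph over all of $L_{p'}$. By Lemma 4, its part over $L_{p'}\cap B(p',2r^{j+1})$ belongs to $S$.

Let $S^0$ be a model of $P^0$ from Theorem 1. Given $S^{j-1}$, regard it as a model of $P^j$, take a flattening map $F_j$ for $P^j$, and put $S^j=F_j(S^{j-1})$. By Lemma 5, $S^j$ is a $(2\lambda,0)$-model of $P^j$, so the constants do not grow with $j$. The same lemma and Kirszbraun's theorem extend $F_j-\mathrm{id}$ to a map $v_j$ on $\mathbb R^d$ that is $C\varepsilon$-Lipschitz and bounded by $C\varepsilon2^{-j}$.

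For $\tau\in[0,1]$ define

$$H_\tau=\lim_{j\to\infty}(\mathrm{id}+\tau v_j)\circ\dots\circ(\mathrm{id}+\tau v_1).$$

The limit is uniform in $x$ and $\tau$, and $|H_\tau(x)-x|\le C\varepsilon$.

Let $0<s=|x-y|\le1$, and let $j$ be least with $2^{-j}\le s^2$. The first $j$ maps multiply the distance by a factor between $(1-C\varepsilon)^j$ and $(1+C\varepsilon)^j$, where $j\le2\log_2(1/s)+1$. The remaining maps change it by at most $C\varepsilon s^2$. This proves the Hölder bounds for every $H_\tau$.

So $H_\tau$ is injective and proper, and it is a homeomorphism by invariance of domain. The sets $S^j$ converge to $E$ in Hausdorff distance, hence $H_1(S^0)=E$. This proves (i).

For (ii), the check made above also shows that $S^0$ is a $(C\varepsilon,0)$-model of the first net in $E'$. Thus both $E$ and $E'$ are ambient isotopic to $S^0$. □

**Corollary 2.** *There is an absolute $\kappa_0>0$ such that any two $(\kappa_0,0)$-models of an $\varepsilon$-flat set are ambient isotopic. In the situation of Lemma 2 they are ambient isotopic to $M$.*

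*Proof.* By Lemma 4, a $(\kappa,0)$-model is $C(\kappa+\varepsilon)$-flat below $r$. Any two such models lie within $C\kappa r$ of each other. By Lemma 2, a model and $M$ lie within $C(\kappa+\varepsilon)r$ of each other. Apply Theorem 2(ii). □

## 6. Triangulation

We now turn the construction into an algorithm. The input is a set $P$ of $n$ points that is $\varepsilon$-flat at scale $r$, together with $k$, $\varepsilon$, and a function $r$ that can be evaluated in polynomial time. We count operations on real numbers.

The plan is to stop the sequence (6) after $O(k^3)$ rounds and to take Delaunay triangulations in local projections, as in the tangential complex [4]. Degeneracies are removed by perturbation, as in [3]. The chords of the refined set still have slopes of order $\varepsilon$, which is too much for the analysis in those papers. However, it suffices that neighboring *projections* be almost parallel, and this we can arrange.

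**The Flats.** Let $U$ be a maximal $r_p$-separated subset of $P\cap B(p,20r_p)$. It has $2^{O(k)}$ points by (F1) and packing. The algorithm of Har-Peled and Varadarajan [14], used as in [12], finds a $k$-flat through $p$ whose largest distance to $U$ is at most twice the optimum, in time $d\,|U|^{k^{O(1)}}$. By Lemma 1, $P$ is $C\varepsilon$-flat with respect to these flats. We use them from now on and rename $C\varepsilon$ as $\varepsilon$.

**The Refined Set.** The proof of Lemma 6 is constructive. By packing, each set arising in round $j$ has at most $(C/t_j)^kn$ points.

On a finite set $X'$, the definition of a flattening map is a system of convex quadratic inequalities in the unknowns $F(z)$, $z\in X'$. By Corollary 1 it remains solvable with $\lambda/2$ in place of $\lambda$. In the variables $(F(z)-z)/(\lambda r(z))$, the feasible region therefore contains a ball of radius $ct_j$. It is contained in the ball of radius $C\sqrt{|X'|}$ about the origin. So the ellipsoid method [13] finds a flattening map in time polynomial in $n$, $d$, $|X'|$ and $\log(1/t_j)$.

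We stop at $X=X_j$ as soon as $t=t_j\le2^{-C_1k^3}$, where $C_1$ is a large absolute constant. Then $|X|\le2^{O(k^4)}n$. Write $\sigma=tr$ for the new local unit of length.

**The Projections.** Average the matrices $\Pi_p$, $p\in X_0$, with weights proportional to $\max\{0,5r_p-|x-p|\}$. Let $\Pi(x)$ be the spectral projection of the average for the eigenvalues above $1/2$. It has rank $k$ and is within $C\varepsilon$ of every nearby $\Pi_p$.

Near $X$ there are $2^{O(k)}$ non-zero weights, and their sum is at least $r$. Hence $\Pi(\cdot)$ is locally $(\eta/\sigma)$-Lipschitz with $\eta=2^{O(k)}t$. It is enough to compute $\Pi(z)$ up to an error $\eta$.

For $z\in X$ define the chart $\phi_z(x)=\Pi(z)(x-z)$. On a ball of radius $O(\sigma)$, the charts of any two of its points agree up to an isometry and an error $O(\eta\sigma)$. By (6) and Lemma 4, $\phi_z$ shortens distances in $X\cap B(z,3R\sigma)$ by less than one percent. The image of this set is $c\sigma$-separated, and it is $1.4\sigma$-dense in the disk of radius $2R\sigma$.

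**Lemma 7.** *Given an absolute $c'>0$, one can move each $z\in X$ by at most $c'\sigma$, parallel to the range of $\Pi(z)$, so that the following holds. In each chart $\phi_z$, with $\sigma$ as unit, all orientation determinants of $k+1$ points and all in-sphere determinants of $k+2$ points of $X\cap B(z,40\sigma)$ have absolute value at least $2^{-O(k^3)}$.*

*Proof.* Treat the points in order. In the chart of the current point $z$, consider the earlier points within $100\sigma$. They span $2^{O(k^2)}$ flats of dimension less than $k$, and their affinely independent $(k+1)$-tuples determine $2^{O(k^2)}$ spheres.

The $2\gamma$-neighborhood of one flat or sphere occupies a fraction at most $2^{O(k)}\gamma$ of the ball of radius $c'/2$. So for some $\gamma=2^{-O(k^2)}$, a search through a grid of mesh $\gamma/\sqrt k$ finds a position at distance at least $\gamma$ from all of them. Move $z$ there.

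In the chart of the last point of a tuple, adding that point multiplies the Gram determinant by at least $\gamma^2$, as long as the tuple has at most $k+1$ points. For $k+2$ points, the in-sphere determinant is, up to sign, the orientation determinant of the first $k+1$ times the power of the last point with respect to their sphere. This power has absolute value at least $\gamma^2$.

A change of chart alters the absolute value of any of these determinants by at most $(Ck)^{O(k)}\eta$. For large $C_1$ this is negligible, and induction on the length of the tuple gives the claim. □

Take $c'$ small compared with the separation. Then chords still have slope $O(\varepsilon)$, and the density in each chart is $1.5\sigma$. Let $D_z$ be the Delaunay triangulation of $\phi_z(X\cap B(z,40\sigma))$. Let $K$ be the union, over $z\in X$, of the star of $z$ in $D_z$, realized linearly on the points of $X\subset\mathbb R^d$.

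**Lemma 8.** *$K$ is an embedded simplicial complex. In $B(z,10\sigma)$ it coincides with the graph, over the chart $\phi_z$, of a piecewise linear map of size $O(\varepsilon\sigma)$ and Lipschitz constant at most $\Lambda=2^{O(k^3)}$. The bound $\Lambda$ does not depend on $C_1$.*

*Proof.* By density, an empty ball that meets the disk of radius $25\sigma$ in a chart has radius at most $2\sigma$. So this disk is covered by Delaunay simplices of diameter at most $4\sigma$.

Let $z'\in X\cap B(z,20\sigma)$, and consider a $k$-simplex with vertex $z'$ that belongs to $D_z$ or to $D_{z'}$. By Lemma 7 its circumradius in the other chart is at most $3\sigma$. The in-sphere tests with points within $10\sigma$ of $z'$ have the same outcome in both charts. All other points project outside the circumscribed ball. So $z'$ has the same star in $D_z$ and in $D_{z'}$.

It follows that the simplices of $K$ with a vertex in $B(z,20\sigma)$ are exactly those of $D_z$ with such a vertex. Their vertices have height $O(\varepsilon\sigma)$ over the chart, and the orientation determinants bound their slopes. □

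**Lemma 9.** *$K$ is ambient isotopic to a $(C\varepsilon,0)$-model $S$ of $P$, and each of the two lies within $C\varepsilon r$ of the other.*

*Proof.* The set $X$, with the flats through its points $z$ parallel to the ranges of $\Pi(z)$, is $C\varepsilon$-flat at scale $2\sigma$. Let $S$ be a model of it from Theorem 1. In every chart, both $S$ and $K$ are graphs of height $O(\varepsilon\sigma)$. This gives the distance bound.

We check that $S$ is also a model of $P$. A chord of $S$ of length at most $\sigma$ makes an angle $O(\varepsilon)$ with a nearby $L_p$. A longer chord differs from a difference of points of $X$ by a vector of length $O(\sigma)$ with normal component $O(\varepsilon\sigma)$. Also, $S$ lies within $O(\varepsilon r)$ of the nearby flats $L_p$, and so within $2r$ of $P$. This gives (M1).

Consequently $\pi_p$ is injective on the manifold $S_p$, and hence open. Its image meets $L_p\cap B(p,10r_p)$ in a non-empty set that is relatively open and closed. This gives (M2) with $t=0$.

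For $x\in S$ we now look for $y\in K\cap B(x,\sigma)$ with $\Pi(x)(y-x)=0$. If $x\in B(z,8\sigma)$, this equation is equivalent to

$$\phi_z(y)=\phi_z(x)+\Pi(z)\big(\Pi(z)-\Pi(x)\big)(y-x).$$

By Lemma 8, the right side is $O(\eta\Lambda)$-Lipschitz as a function of $\phi_z(y)$, and $\eta\Lambda$ is as small as we wish. So there is a unique solution $y(x)$.

The equation also shows that $y$ is Lipschitz, that $|y(x)-x|\le\sigma/10$, and that $\phi_z\circ y-\phi_z$ is $O(\eta\Lambda)$-Lipschitz. In particular, $\phi_z\circ y$ covers the disk of radius $5\sigma$ in every chart. Hence $y(S)=K$.

The maps $\Psi_\tau(x)=x+\tau(y(x)-x)$, $0\le\tau\le1$, satisfy $|\Psi_\tau(x)-\Psi_\tau(x')|\ge|x-x'|/2$. For pairs within $\sigma$ of each other this follows by projecting to a chart. For the other pairs it follows from the bound on the displacement.

So there is $\delta>0$ such that $\Psi_{\tau'}\circ\Psi_\tau^{-1}-\mathrm{id}$ is $\frac12$-Lipschitz whenever $|\tau-\tau'|\le\delta$. By Kirszbraun's theorem, $\Psi_\tau(S)$ and $\Psi_{\tau'}(S)$ are then ambient isotopic. Finitely many such steps lead from $S$ to $K$. □

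Each local Delaunay triangulation has $2^{O(k)}$ vertices, and can be found by testing all $2^{O(k^2)}$ tuples. Combining Lemmas 2 and 9 with Corollary 2 gives the reconstruction theorem.

**Theorem 3.** *There are absolute constants $\varepsilon_0$ and $C$, and a deterministic algorithm with running time $2^{k^{O(1)}}(nd)^{O(1)}$, such that the following holds for $\varepsilon\le\varepsilon_0$. Given $k$, $\varepsilon$, $r$ and an $n$-point set $P$ that is $\varepsilon$-flat at scale $r$, the algorithm computes a simplicial complex $K\subset\mathbb R^d$ with $2^{O(k^4)}n$ simplices that is ambient isotopic to the $(C\varepsilon,0)$-models of $P$. In particular:*

1. *From an $(\varepsilon,\varepsilon/2)$-sample of a closed $k$-dimensional $C^2$ manifold $M$, it computes a complex ambient isotopic to $M$. Every $x\in M$ is within $C\varepsilon^2f(x)$ of $K$, and every point of $K$ is within $C\varepsilon^2f(x)$ of some $x\in M$.*
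2. *From a lower bound $\rho$ on the reach of $M$ and a finite set at Hausdorff distance at most $\varepsilon^2\rho$ from $M$, it computes a complex ambient isotopic to $M$ at Hausdorff distance at most $C\varepsilon^2\rho$ from $M$.*

## 7. Conclusion

Up to an absolute factor, the sampling density at which Giesen and Wagner detect the dimension of a manifold already suffices to reconstruct it up to isotopy. The manifold need not even be assumed to exist, since local flatness of the data implies that it does. In these statements the threshold, the distances and the angles of the smooth model do not depend on the dimension, while its curvature must.

We have not optimized $\varepsilon_0$, and the algorithm is not practical. Three questions remain open. Can the vertices be taken from $P$ at an absolute density? Can the global convex programs be replaced by local computations, so that the running time is almost linear in $n$? Can $\sqrt d$ in Theorem 1 be replaced by $\sqrt k$?

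## References

1. N. Amenta and M. Bern. Surface reconstruction by Voronoi filtering. *Discrete Comput. Geom.*, **22** (1999), 481–504.
2. D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, **274** (2018), 3003–3032.
3. J.-D. Boissonnat, R. Dyer, and A. Ghosh. Delaunay triangulation of manifolds. *Found. Comput. Math.*, **18** (2018), 399–431.
4. J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete Comput. Geom.*, **51** (2014), 221–267.
5. J.-D. Boissonnat, L.J. Guibas, and S.Y. Oudot. Manifold reconstruction in arbitrary dimensions using witness complexes. *Discrete Comput. Geom.*, **42** (2009), 37–70.
6. F. Chazal and A. Lieutier. Smooth manifold reconstruction from noisy and non-uniform approximation with guarantees. *Comput. Geom.*, **40** (2008), 156–170.
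7. S.-W. Cheng and M.-K. Chiu. Implicit manifold reconstruction. *Discrete Comput. Geom.*, **62** (2019), 700–742.
8. S.-W. Cheng, T.K. Dey, and E.A. Ramos. Manifold reconstruction from point samples. In *Proc. 16th ACM–SIAM Sympos. Discrete Algorithms*, pp. 1018–1027 (2005).
9. G. David and T. Toro. Reifenberg parameterizations for sets with holes. *Mem. Amer. Math. Soc.*, **215** (2012).
10. N. Edelen, A. Naber, and D. Valtorta. Effective Reifenberg theorems in Hilbert and Banach spaces. *Math. Ann.*, **374** (2019), 1139–1218.
11. C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. *Found. Comput. Math.*, **20** (2020), 1035–1133.
12. J. Giesen and U. Wagner. Shape dimension and intrinsic metric from samples of manifolds. *Discrete Comput. Geom.*, **32** (2004), 245–267.
13. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, Berlin (1988).
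14. S. Har-Peled and K. Varadarajan. Projective clustering in high dimensions using core-sets. In *Proc. 18th Sympos. Comput. Geom.*, pp. 312–318 (2002).
15. M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, **22** (1934), 77–108.
16. N.V. Krylov. *Controlled Diffusion Processes*. Springer-Verlag, New York (1980).
17. J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, **55** (1986), 257–266.
18. A.S. Nemirovskii and S.M. Semenov. On polynomial approximation of functions on Hilbert space. *Math. USSR Sb.*, **21** (1973), 255–277.
19. P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, **39** (2008), 419–441.
20. E.R. Reifenberg. Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Math.*, **104** (1960), 1–92.
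21. J.R. Shewchuk. Better sampling bounds for restricted Delaunay triangulations and a star-shaped property for restricted Voronoi cells. arXiv:2603.19826 (2026).
22. J.H.C. Whitehead. Manifolds with transverse fields in Euclidean space. *Ann. of Math.*, **73** (1961), 154–212.
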